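# CRITERIA FOR ASYMPTOTIC NEGATIVE ASSOCIATION OF STATIONARY GAUSSIAN SEQUENCES AND LIPSCHITZ FILTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which stationary sequences are asymptotically negatively associated (ANA). Every weakly stationary ANA sequence is shown to have a continuous spectral density. For stationary Gaussian sequences whose long-run variance does not vanish, the converse is true, so an ANA sequence can be completely determined by its remote past. If a Gaussian spectral density is continuous and its only zero is of power type $|\omega|^\alpha$ at the origin, ANA holds exactly when $\alpha\in[4j,4j+2]$ for an integer $j\ge0$. We also prove ANA for every linear process with absolutely summable coefficients of nonzero sum, and for a class of nonlinear Lipschitz filters, when the i.i.d. innovations satisfy a Poincaré inequality and their log-density has a bounded second derivative. Counterexamples show that this can fail for discrete and for heavy-tailed innovations.

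**Mathematics Subject Classification.** 60G10, 60G15, 60E15, 62M10.

**Keywords and phrases:** Asymptotically negatively associated random variables, spectral density, linear process, monotone correlation, Poincaré inequality.

## 1. Introduction

Asymptotic negative association was introduced by Zhang and Wang [20] as a common extension of negative association [10] and of $\rho^*$-mixing [4]. It has a well developed limit theory. For example, Zhang and Wang [20] proved Rosenthal-type inequalities and strong laws, Zhang [19] proved a functional central limit theorem, and Wang and Lu [17] proved maximal inequalities. We first recall the definition.

**Definition 1.1.** Let $\{\varepsilon_i,\ i\in\mathbb Z\}$ be random variables and write $\varepsilon_S=(\varepsilon_i,\ i\in S)$. Put

$$\rho^-(n)=0\vee\sup \operatorname{Corr}\big(\varphi_1(\varepsilon_S),\varphi_2(\varepsilon_T)\big),\qquad \rho^\pm(n)=\sup\big|\operatorname{Corr}\big(\varphi_1(\varepsilon_S),\varphi_2(\varepsilon_T)\big)\big|.$$

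The suprema are over finite sets $S,T$ with $\operatorname{dist}(S,T)\ge n$, and over coordinatewise nondecreasing Borel functions $\varphi_1,\varphi_2$ with finite positive variances. The sequence is *asymptotically negatively associated* (ANA) if $\rho^-(n)\to0$.

The sequence is *negatively associated* (NA) if $\rho^-(1)=0$. Removing the monotonicity requirement gives the coefficient $\rho^*(n)$, and the sequence is *$\rho^*$-mixing* if $\rho^*(n)\to0$. Clearly $\rho^-\le\rho^\pm\le\rho^*$.

Tang et al. [16] studied the normal approximation of a wavelet estimator in the regression model

$$Y_{ni}=g(t_{ni})+\varepsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$

Their conditions on the errors are the following.

**(A1)** The errors are centered and ANA, with bounded moments of some order $2+\delta>2$. Moreover, $u(n)=\sup_k\sum_{j:|j-k|\ge n}(\operatorname{Cov}(\varepsilon_j,\varepsilon_k))^-$ and $v(n)=\sum_{j\ge n}\rho^-(j)$ tend to zero.

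**(A2)** The errors have a spectral density that lies between two positive constants.

To show that ANA is more general than NA and $\rho^*$-mixing, they use an example from [20] which adds an NA sequence to an independent $\rho^*$-mixing one ([16], Example 1.5). That sequence is not weakly stationary, so it does not satisfy (A2). This leads to the question of the present paper: *which stationary error models are ANA?* Apart from sequences assembled from NA and $\rho^*$-mixing ones, we know of no model for which the condition has been verified.

For the neighbouring conditions much is known.

- A Gaussian sequence is NA exactly when its distinct terms are nonpositively correlated (Joag-Dev and Proschan [10]).
- Kolmogorov and Rozanov [11] reduced Gaussian maximal correlations to linear ones, and Helson and Sarason [9] characterized strong mixing of stationary Gaussian sequences by the spectral density.
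- Rosenblatt [14] proved that a stationary Gaussian sequence with a continuous positive spectral density is $\rho^*$-mixing.
- Bradley [4] proved that weakly stationary $\rho^*$-mixing sequences have continuous spectral densities.

See [5] for a survey, and [12] for interlaced maximal correlations of Gibbs measures. For linear processes, the classical criteria for strong mixing [7, 18] require an invertibility condition and a rate of decay of the coefficients.

We show that ANA is a much weaker requirement than these conditions. We extend Bradley's theorem to ANA sequences. For Gaussian sequences with nonvanishing long-run variance, continuity of the spectral density is then also sufficient, however large its zero set may be. For smooth innovations satisfying a Poincaré inequality, we prove ANA for short-memory linear processes with nonzero coefficient sum, with no invertibility and no rate of decay. In particular, there are errors satisfying (A1) and (A2) that are functions of their own remote past. When the long-run variance vanishes, we classify the Gaussian sequences only in the case of a single zero of power type.

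Section 2 contains the assumptions and main results, and Section 3 gives examples. The main results are proved in Section 4, using lemmas that are proved in Appendix A.

## 2. Main results

The letters $C,C_1$ denote positive constants that do not depend on $n$. We write $|a|$ for the $\ell^2$ norm and $\|a\|_1$ for the $\ell^1$ norm of a sequence, and $a\ge0$ means that all entries are nonnegative. For a weakly stationary sequence, $\gamma(k)=\operatorname{Cov}(\varepsilon_0,\varepsilon_k)$ and $S_n=\varepsilon_1+\dots+\varepsilon_n$. A spectral density is a $2\pi$-periodic function $f$ with $\gamma(k)=\int_{-\pi}^\pi e^{\mathrm ik\omega}f(\omega)\,d\omega$. If $f$ is continuous, then $\operatorname{Var}(S_n)/n\to2\pi f(0)$.

**Theorem 2.1.** *Every weakly stationary ANA sequence has a continuous spectral density.*

For continuous $f$, let $E_n(f)$ be the uniform distance from $f$ to the trigonometric polynomials of degree less than $n$.

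**Theorem 2.2.** *Let $\{\varepsilon_i\}$ be a stationary Gaussian sequence such that $\operatorname{Var}(S_n)/n$ does not tend to zero. It is ANA if and only if it has a continuous spectral density $f$. In that case, for any $\delta\in(0,\pi]$ such that $f\ge f(0)/2$ on $[-\delta,\delta]$,*

$$\rho^-(n)\le\rho^\pm(n)\le\frac{4\pi}{\delta f(0)}\,E_n(f).\tag{2.1}$$

**Theorem 2.3.** *Let $\{\varepsilon_i\}$ be a stationary Gaussian sequence with a continuous spectral density $f$ that is positive for $0<|\omega|\le\pi$. Suppose that for some $\alpha>0$ the ratio $f(\omega)/|\omega|^\alpha$ has a finite positive limit as $\omega\to0$. Then the sequence is ANA if and only if $\alpha\in[4j,4j+2]$ for some integer $j\ge0$.*

**Remark 2.4.** By Theorem 2.1 and Rosenblatt's theorem, a stationary Gaussian sequence satisfying (A2) is ANA if and only if it is $\rho^*$-mixing. Thus ANA adds nothing to $\rho^*$-mixing for Gaussian errors in the setting of [16].

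Theorems 2.1–2.3 also settle the Gaussian ARFIMA$(p,d,q)$ model with $d<1/2$, when the autoregressive and moving average polynomials have no zeros on the unit circle. It is ANA exactly when

$$d\in[-1,0]\cup[-3,-2]\cup[-5,-4]\cup\cdots.$$

We turn to non-Gaussian errors, for which we use two assumptions.

**(B1)** The variables $\xi_k$, $k\in\mathbb Z$, are i.i.d. with density $e^{-V}$, where $V\in C^2(\mathbb R)$ and $|V''|\le K$. For some $\lambda>0$, the Poincaré inequality $\lambda\operatorname{Var}\phi(\xi_0)\le E\phi'(\xi_0)^2$ holds for all bounded smooth $\phi$.

**(B2)** The numbers $c_k\ge0$ are summable and $\kappa>0$. The function $H$ is defined on $\{x\in\mathbb R^{\mathbb Z}:\sum_kc_k|x_k|<\infty\}$ and satisfies

$$|H(x)-H(y)|\le\sum_kc_k|x_k-y_k|,\qquad H(x+t\mathbf 1)\ge H(x)+\kappa t\quad(t\ge0),$$

where $\mathbf 1$ is the sequence of ones.

**Remark 2.5.** The Poincaré inequality implies that $\xi_0$ has all moments. It holds if $\liminf_{|x|\to\infty}\operatorname{sign}(x)V'(x)>0$; see [2], Chapter 4. So (B1) covers the normal, logistic and hyperbolic laws, and the sum of any bounded variable and an independent nondegenerate normal one. Assumption (B2) does not require $H$ to be monotone. It covers linear filters with coefficients of both signs and positive sum, and moving medians of such filters.

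Put

$$\Gamma(l)=\sum_kc_kc_{k+l},\qquad \tau(n)=\sum_{|l|\ge n}\Gamma(l)\le2\|c\|_1\sum_{|k|\ge n/2}c_k.$$

**Theorem 2.6.** *Suppose that (B1) and (B2) hold, and let $\varepsilon_i=H(\xi_{i-k},\ k\in\mathbb Z)$. There is a constant $C$, depending only on $K,\lambda,\kappa$ and $(c_k)$, such that*

$$\rho^-(n)\le\rho^\pm(n)\le C\tau(n),\qquad n\ge1.$$

*In particular, $\{\varepsilon_i\}$ is ANA.*

**Corollary 2.7.** *Suppose that (B1) holds and $E\xi_0=0$. Let $\varepsilon_i=\sum_kb_k\xi_{i-k}$ with $0<\sum_kb_k^2<\infty$, and define $\tau$ using $c_k=|b_k|$.*

*(i) If $\sum_k|b_k|<\infty$ and $\sum_kb_k\ne0$, then $\{\varepsilon_i\}$ is ANA and $\rho^\pm(n)\le C\tau(n)$.*

*(ii) If all $b_k\ge0$, then $\{\varepsilon_i\}$ is ANA if and only if $\sum_kb_k<\infty$. In that case*

$$C^{-1}\tau(2n)\le\rho^-(n)\le C\tau(n).$$

**Corollary 2.8.** *In the setting of Theorem 2.6, suppose that $\sum_k|k|c_k<\infty$. Let $h$ be nondecreasing with $E|h(\varepsilon_0)|^{2+\delta}<\infty$ for some $\delta>0$. Then the errors $h(\varepsilon_i)-Eh(\varepsilon_i)$ satisfy (A1).*

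**Remark 2.9.** Nondecreasing transformations of the individual terms do not increase $\rho^-$ or $\rho^\pm$. Under (B1) and (B2) alone, the ANA theory of [17, 19, 20] therefore becomes available for $\{h_i(\varepsilon_i)\}$, with arbitrary nondecreasing and possibly discontinuous $h_i$.

The condition $\sum_kb_k\neq0$ cannot be deleted from Corollary 2.7(i). The fractional difference of order $3/2$ of Gaussian white noise has summable coefficients, and it is not ANA by Theorem 2.3 with $\alpha=3$.

## 3. Examples

**Example 3.1 (deterministic errors satisfying (A1) and (A2)).** Let $f\ge0$ be even, infinitely differentiable and supported in $[-1,1]$, with $f(0)>0$. Let $\{X_i\}$ be a centered Gaussian sequence with spectral density $f$ and covariances $\gamma$, and put $\varepsilon_i=e^{X_i}-Ee^{X_i}$.

By (2.1), the coefficient $\rho^\pm(n)$ of $\{\varepsilon_i\}$ decays faster than every power of $n$. Hence (A1) holds. The covariances of $\{\varepsilon_i\}$ are $e^{\gamma(0)}(e^{\gamma(k)}-1)$, so its spectral density is

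$$e^{\gamma(0)}\sum_{m\ge1}\frac{f^{*m}}{m!},$$

with convolution taken on the circle. The series converges uniformly, and $f^{*m}$ is everywhere positive for large $m$. Hence (A2) holds. The sequence is not NA, since $\gamma(1)>0$.

On the other hand, $\int\log f=-\infty$. By the Szegő–Kolmogorov theorem ([6], Section 5.8), $X_0$ lies in the closed linear span of $\{X_j,\ j\le-n\}$ for every $n$. So $\varepsilon_0$ is a function of $\{\varepsilon_j,\ j\le-n\}$ for every $n$. The errors are not strongly mixing, and $\rho^*(n)\equiv1$. By contrast, both $\rho^*$-mixing sequences and NA Gaussian sequences have trivial tail $\sigma$-fields [1, 5].

The next two examples are linear processes with nonnegative summable coefficients. They show that Corollary 2.7 needs an assumption on the innovations.

**Example 3.2 (discrete innovations).** Let the $\xi_k$ be independent random signs, and let $\varepsilon_i=\sum_k4^{-|k|}\xi_{i-k}$ and $m=\sum_k4^{-|k|}$. Since $\sum_{|k|>R}4^{-|k|}<4^{-R}$,

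$$\{\varepsilon_i>m-2\cdot4^{-R}\}=\{\xi_j=1\text{ for all }|j-i|\le R\}.$$

It follows that

$$\{\varepsilon_0>m-2\cdot4^{-2n}\}=\{\min(\varepsilon_{-n},\varepsilon_n)>m-2\cdot4^{-n}\}.$$

This event has probability in $(0,1)$, and its indicator is nondecreasing both in $\varepsilon_0$ and in $(\varepsilon_{-n},\varepsilon_n)$. Hence $\rho^-(n)=1$ for all $n$.

**Example 3.3 (heavy tails).** Let the $\xi_k$ be i.i.d. with Student's law with $\nu>2$ degrees of freedom. Here $V''$ is bounded, but the Poincaré inequality fails. Put $\varepsilon_i=\sum_{j\ge0}2^{-j}\xi_{i-2^j}$.

For $r=2^j$, write $r\varepsilon_r=\xi_0+Y$ and $2r\varepsilon_{2r}=\xi_0+Y'$. The equation $2^b-2^a=2^j$ has the single solution $(a,b)=(j,j+1)$. So $\xi_0,Y,Y'$ depend on disjoint sets of innovations and are independent.

Let $W=\min(Y,Y')$. Both $Y$ and $Y'$ have moments of every order less than $\nu$, so $P(W>x)=P(Y>x)P(Y'>x)=o(x^{-\nu})$. For $0<\eta<1$, the symmetric difference of $\{\xi_0+W>x\}$ and $\{\xi_0>x\}$ has probability at most

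$$P(|\xi_0-x|\le\eta x)+P(W>\eta x)+P(\xi_0>x)P(W<-\eta x).$$

Since $P(\xi_0>x)\sim Cx^{-\nu}$ and $\eta$ is arbitrary, that probability is $o(P(\xi_0>x))$. Now $\xi_0+W=\min(r\varepsilon_r,2r\varepsilon_{2r})$. Therefore the indicators of

$$\{\min(\varepsilon_1,2\varepsilon_2)>x\}\quad\text{and}\quad\{\min(r\varepsilon_r,2r\varepsilon_{2r})>x\}$$

have correlation tending to $1$ as $x\to\infty$. As $r$ is arbitrary, $\rho^-(n)=1$ for all $n$.

## 4. Proofs of main results

For finitely supported real sequences $a,b$, write

$$Q(a,b)=\sum_{i,j}a_ib_j\gamma(i-j),\qquad Q(a)=Q(a,a),\qquad \hat a(\omega)=\sum_ja_je^{\mathrm ij\omega}.$$

Call $a$ and $b$ *$n$-separated* if their supports are at distance at least $n$. We need five lemmas.

**Lemma 4.1.** *For a weakly stationary ANA sequence there is $M<\infty$ such that $|Q(a,b)|\le M|a||b|$ for all $a,b$, and*

$$Q(a,b)\le M\rho^-(n)|a||b|\quad\text{for all $n$-separated }a,b\ge0.$$

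Call a function on $\mathbb R^d$ *regular* if it is bounded, smooth, and has a bounded gradient.

**Lemma 4.2.** *Let $\mu$ be a Borel probability measure on $\mathbb R^d$. Every nondecreasing Borel function in $L^2(\mu)$ is an $L^2(\mu)$-limit of regular nondecreasing functions.*

Under (B1), let $\Lambda$ be a finite set and equip $\mathbb R^\Lambda$ with the law of $(\xi_k,\ k\in\Lambda)$. Expectations, covariances and the norm $\|\cdot\|_2$ of functions on $\mathbb R^\Lambda$ refer to this law. Let $Z(t)$ solve

$$dZ_k=-V'(Z_k)\,dt+\sqrt2\,dB_k,\qquad k\in\Lambda,$$

with independent Brownian motions $B_k$. Define

$$J_k(t)=\exp\Big(-\int_0^tV''(Z_k(s))\,ds\Big),\quad P_tF(x)=E_xF(Z(t)),\quad R^k_tF(x)=E_x[J_k(t)F(Z(t))].$$

Both $P_t$ and $R_t^k$ are positivity preserving semigroups, and $e^{-Kt}\le J_k(t)\le e^{Kt}$. The next lemma collects standard facts; see [2, 3]. Representations of this kind were used to study decay of correlations by Helffer and Sjöstrand [8].

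**Lemma 4.3.** *Assume (B1). For regular $F_1,F_2$:*

*(i) $\operatorname{Cov}(F_1,F_2)=2\int_0^\infty E[\nabla P_tF_1\cdot\nabla P_tF_2]\,dt$;*

*(ii) $\partial_kP_tF_1=R^k_t\partial_kF_1$;*

*(iii) the operator norm of $R^k_t$ on $L^2$ is at most $e^{-\lambda t}$.*

The following is a monotone version of the theorem of Kolmogorov and Rozanov [11]. Its case $r=0$ is the Gaussian result of [10], and the interpolation argument goes back to Pitt [13].

**Lemma 4.4.** *Let $(U,W)$ be a jointly Gaussian pair of vectors and let $r\ge0$. Suppose that*

$$\operatorname{Cov}\big(\varphi_1(U),\varphi_2(W)\big)\le r\sqrt{\operatorname{Var}\varphi_1(U)\operatorname{Var}\varphi_2(W)}$$

*for all nondecreasing linear $\varphi_1,\varphi_2$. Then it holds for all nondecreasing square-integrable Borel $\varphi_1,\varphi_2$. The same is true with $|\operatorname{Cov}|$ in place of $\operatorname{Cov}$.*

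**Lemma 4.5.** *Let $c_k\ge0$ be summable and let $\eta>0$. There is a summable function $G:\mathbb Z\to(0,\infty)$ such that $G(0)\ge1$ and*

$$\sum_kc_k|G(i-k)-G(i)|\le\eta G(i)\quad\text{for all }i.$$

**Proof of Theorem 2.1.** Put $\Delta_L(k)=(1-|k|/L)^+$ and $\Phi_L(\omega)=\sum_k\Delta_L(k)\gamma(k)\cos k\omega$. We show that these Fejér sums converge uniformly.

Fix $n\le L$, and let $a,b$ be supported in $\{1,\dots,N\}$ with entries in $[0,2]$. Cut $\mathbb Z$ into blocks of length $L$ with a uniformly random offset. Colour the blocks red or blue by independent fair coins. Let $a'$ be the restriction of $a$ to the red sites, and $b'$ the restriction of $b$ to the blue sites. Obtain $a''$ from $a'$ by deleting the first $n$ and the last $n$ sites of every block.

Then $a''$ and $b'$ are $n$-separated, and $E|a'-a''|^2\le8nN/L$. By Lemma 4.1,

$$EQ(a',b')=EQ(a'',b')+EQ(a'-a'',b')\le4MN\big(\rho^-(n)+\sqrt{2n/L}\big).$$

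The probability that $i$ is red and $j$ is blue equals $\frac14(1-\Delta_L(i-j))$. Hence

$$\frac1N\sum_{i,j=1}^Na_ib_j\gamma(i-j)\big(1-\Delta_L(i-j)\big)\le\eta_L:=16M\min_{1\le n\le L}\big(\rho^-(n)+\sqrt{2n/L}\big),\tag{4.1}$$

and $\eta_L\to0$ as $L\to\infty$.

Take $a_i=1+\cos(i\omega+\theta)$ and $b_j=1\pm\cos(j\omega+\theta)$, and average (4.1) over $\theta\in[0,2\pi]$. This gives, for every $\omega$ and both signs,

$$\sum_k\Delta_N(k)\big(1-\Delta_L(k)\big)\gamma(k)\Big(1\pm\frac12\cos k\omega\Big)\le\eta_L.$$

For fixed $L$, the sum $\sum_k\Delta_N(k)\Delta_L(k)\gamma(k)\cos k\omega$ converges uniformly to $\Phi_L(\omega)$ as $N\to\infty$. Therefore

$$\limsup_{N\to\infty}\Big(\Phi_N(0)-\Phi_L(0)+\frac12\|\Phi_N-\Phi_L\|_\infty\Big)\le\eta_L.\tag{4.2}$$

The numbers $\Phi_N(0)=\operatorname{Var}(S_N)/N$ lie in $[0,M]$. By (4.2), $\limsup_N\Phi_N(0)\le\liminf_L\Phi_L(0)$, so they converge to some $\sigma^2$. Using (4.2) again,

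$$\limsup_{N\to\infty}\|\Phi_N-\Phi_L\|_\infty\le2\big(\eta_L+\Phi_L(0)-\sigma^2\big),$$

and the right side tends to zero as $L\to\infty$. Thus $\Phi_N/(2\pi)$ converges uniformly to a continuous function $f$. Finally, $\int_{-\pi}^\pi e^{\mathrm ik\omega}f(\omega)\,d\omega=\lim_N\Delta_N(k)\gamma(k)=\gamma(k)$. □

**Proof of Theorem 2.2.** Necessity is Theorem 2.1. Conversely, suppose that $f$ is continuous. The assumption on $\operatorname{Var}(S_n)$ gives $f(0)>0$.

We use Wiener's argument for functions with nonnegative Fourier coefficients (see [15]). The function $D(\omega)=(1-|\omega|/\delta)^+$ has nonnegative Fourier coefficients and integral $\delta$. So for $a\ge0$,

$$Q(a)\ge\frac{f(0)}2\int_{-\pi}^\pi|\hat a|^2D=\frac{f(0)}2\sum_{i,j}a_ia_j\int_{-\pi}^\pi e^{\mathrm i(i-j)\omega}D(\omega)\,d\omega\ge\frac{\delta f(0)}2|a|^2.$$

If $a,b$ are $n$-separated and $P$ is a trigonometric polynomial of degree less than $n$, then $\int\hat a\,\overline{\hat b}\,P=0$. Hence $|Q(a,b)|\le2\pi E_n(f)|a||b|$. For $n$-separated $a,b\ge0$ we conclude that

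$$|Q(a,b)|\le\frac{4\pi E_n(f)}{\delta f(0)}\sqrt{Q(a)Q(b)}.$$

Lemma 4.4 now gives (2.1), and $E_n(f)\to0$ by the Weierstrass theorem. □

**Proof of Theorem 2.3.** Put $f_\alpha(\omega)=|1-e^{\mathrm i\omega}|^\alpha$, and let $Q_\alpha$ and $\gamma_\alpha$ be the corresponding form and covariances. Then $f=hf_\alpha$ with $h$ continuous and positive on the circle. Fix an integer $r>(\alpha+1)/2$.

*Step 1: reduction to $f_\alpha$.* Given $\eta>0$, choose a continuous function $\chi$ with values in $[0,1]$ that equals $1$ near $0$ and is supported where $|h-h(0)|\le\eta$. The function $(1-\chi)(h-h(0))f_\alpha/f_{2r}$ is continuous on the circle. Approximate it uniformly within $\eta$ by a trigonometric polynomial $P_0$. Then $P=P_0f_{2r}$ is a trigonometric polynomial, and

$$|f-h(0)f_\alpha-P|\le\eta f_\alpha+\eta f_{2r}\le(1+4^r)\eta f_\alpha.$$

For $n>\deg P$ and $n$-separated $a,b$, it follows that

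$$|Q(a,b)-h(0)Q_\alpha(a,b)|\le(1+4^r)\eta\sqrt{Q_\alpha(a)Q_\alpha(b)}.$$

Also, $Q(a)/Q_\alpha(a)$ lies between $\min h$ and $\max h$. By Lemma 4.4, the Gaussian sequence with density $f$ is ANA if and only if the one with density $f_\alpha$ is.

*Step 2: the density $f_\alpha$.* Let $\mathsf\Gamma$ denote Euler's gamma function. Cauchy's beta integral and the reflection formula give, for $k>\alpha/2$,

$$\gamma_\alpha(k)=\frac{2\pi(-1)^k\,\mathsf\Gamma(\alpha+1)}{\mathsf\Gamma(\frac\alpha2+k+1)\,\mathsf\Gamma(\frac\alpha2-k+1)}=-2\,\mathsf\Gamma(\alpha+1)\sin\Big(\frac{\pi\alpha}2\Big)\frac{\mathsf\Gamma(k-\frac\alpha2)}{\mathsf\Gamma(k+\frac\alpha2+1)}.$$

If $\alpha\in[4j,4j+2]$, these covariances are nonpositive. Lemma 4.4 then gives $\rho^-(n)=0$ for $n>\alpha/2$.

Otherwise $\gamma_\alpha(k)\ge C^{-1}k^{-1-\alpha}$ for all large $k$. Let $a$ be $n^{1-r}$ times the $r$-fold convolution of the indicator of $\{0,\dots,n-1\}$. Let $b$ be $a$ shifted by $(r+1)n$. These sequences are nonnegative and each has sum $n$. All distances between their supports lie in $[n,(2r+1)n]$. Hence $Q_\alpha(a,b)\ge C^{-1}n^{1-\alpha}$ for large $n$. On the other hand,

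$$Q_\alpha(a)=Q_\alpha(b)\le n^2\int_{-\pi}^\pi\min\Big(1,\frac\pi{n|\omega|}\Big)^{2r}|\omega|^\alpha\,d\omega\le Cn^{1-\alpha}.$$

So $\rho^-(n)$ is bounded away from zero. □

**Proof of Theorem 2.6.** Fix finite sets $S,T$ at distance at least $n$. By Lemma 4.2, it is enough to treat regular nondecreasing $\varphi_1,\varphi_2$.

*Step 1: reduction to finite dimension.* Define $H^m$ on $\mathbb R^{2m+1}$ by setting $x_k=0$ for $|k|>m$ in $H$, and then convolving with a smooth probability density supported in $[-1/m,1/m]^{2m+1}$. By (B2), for all large $m$,

$$|\partial_kH^m|\le c_k,\qquad\sum_{|k|\le m}\partial_kH^m\ge\kappa-\sum_{|k|>m}c_k\ge\frac{3\kappa}4.$$

Moreover, $H^m(\xi_{i-k},\ |k|\le m)\to\varepsilon_i$ in $L^1$. As $\varphi_1,\varphi_2$ are bounded and Lipschitz, the relevant variances and covariances converge. So it suffices to prove the bound for $H^m$, with a constant independent of $m$.

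Let $\Lambda=(S\cup T)+\{-m,\dots,m\}$. For $x\in\mathbb R^\Lambda$ and $i\in S\cup T$, put $e_i(x)=H^m(x_{i-k},\ |k|\le m)$. Then

$$|\partial_ke_i|\le c_{i-k},\qquad\sum_{k\in\Lambda}\partial_ke_i\ge\frac{3\kappa}4.\tag{4.3}$$

Set $F_1=\varphi_1(e_S)$ and $F_2=\varphi_2(e_T)$. For $i\in S$, define

$$U_i=(\partial_i\varphi_1)(e_S)\ge0,\qquad\alpha_i(s)=\|P_sU_i\|_2.$$

Define $\beta_j(s)$ for $j\in T$ in the same way from $\varphi_2$. By the chain rule,

$$\partial_kF_1=\sum_{i\in S}U_i\,\partial_ke_i.\tag{4.4}$$

*Step 2: a reverse gradient bound.* Take $G$ from Lemma 4.5 with $\eta=\kappa/4$. Choose $s_0>0$ such that

$$(e^{Ks_0}-1)\big(\|c\|_1+\kappa/4\big)\le\kappa/4.$$

Fix $x$ and $s\le s_0$. Put $p_i=P_sU_i(x)\ge0$ for $i\in S$ and $p_i=0$ otherwise, and let $w=G*p\ge0$. By Lemma 4.5,

$$\sum_kc_{i-k}|w_k-w_i|\le\frac\kappa4w_i,\qquad\text{and hence}\qquad\sum_kc_{i-k}w_k\le\Big(\|c\|_1+\frac\kappa4\Big)w_i.$$

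Combine this with (4.3) and $|J_k(s)-1|\le e^{Ks_0}-1$. With all derivatives evaluated at $Z(s)$, we obtain on every path

$$\begin{aligned}\sum_{k\in\Lambda}w_kJ_k(s)\partial_ke_i&=w_i\sum_k\partial_ke_i+\sum_k(w_k-w_i)\partial_ke_i+\sum_kw_k(J_k(s)-1)\partial_ke_i\\&\ge\Big(\frac{3\kappa}4-\frac\kappa4-\frac\kappa4\Big)w_i=\frac\kappa4w_i.\end{aligned}$$

Multiply by $U_i(Z(s))\ge0$, sum over $i\in S$, and apply $E_x$. Lemma 4.3(ii) and (4.4) give

$$\sum_{k\in\Lambda}w_k\,\partial_kP_sF_1(x)\ge\frac\kappa4\sum_iw_ip_i\ge\frac\kappa4|p|^2.$$

Since $|w|\le\|G\|_1|p|$, we get $|p|\le C_1|\nabla P_sF_1(x)|$ with $C_1=4\|G\|_1/\kappa$. Square this and integrate over $x$ and $s$. By Lemma 4.3(i),

$$\int_0^{s_0}|\alpha(s)|^2ds\le\frac{C_1^2}2\operatorname{Var}F_1,\qquad|\alpha(s_0)|^2\le\frac{C_1^2}{2s_0}\operatorname{Var}F_1.\tag{4.5}$$

The second inequality follows from the first because each $\alpha_i$ is nonincreasing. The same bounds hold for $\beta$ and $F_2$.

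*Step 3: the covariance.* Let $t>0$ and $s=\min(t,s_0)$. By (4.3), (4.4) and Lemma 4.3(ii),

$$|\partial_kP_tF_1|\le\sum_{i\in S}c_{i-k}R^k_{t-s}R^k_sU_i\le e^{Ks_0}\sum_{i\in S}c_{i-k}R^k_{t-s}P_sU_i.$$

Lemma 4.3(iii) then yields

$$\|\partial_kP_tF_1\|_2\le e^{Ks_0}e^{-\lambda(t-s)}\sum_{i\in S}c_{i-k}\alpha_i(s),$$

and likewise for $F_2$. Since $\operatorname{dist}(S,T)\ge n$, Young's inequality gives

$$\begin{aligned}\big|E[\nabla P_tF_1\cdot\nabla P_tF_2]\big|&\le e^{2Ks_0}e^{-2\lambda(t-s)}\sum_{i\in S,\,j\in T}\Gamma(i-j)\alpha_i(s)\beta_j(s)\\&\le e^{2Ks_0}e^{-2\lambda(t-s)}\,\tau(n)\,|\alpha(s)||\beta(s)|.\end{aligned}$$

Integrate over $t$, using Lemma 4.3(i), the Cauchy–Schwarz inequality and (4.5). The result is

$$|\operatorname{Cov}(F_1,F_2)|\le e^{2Ks_0}C_1^2\Big(1+\frac1{2\lambda s_0}\Big)\tau(n)\sqrt{\operatorname{Var}F_1\operatorname{Var}F_2}.$$

The constant depends only on $K,\lambda,\kappa$ and $(c_k)$, as required. □

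**Proof of Corollary 2.7.** (i) Replacing the whole sequence by its negative leaves $\rho^\pm$ unchanged, so we may assume $\sum_kb_k>0$. Apply Theorem 2.6 with $H(x)=\sum_kb_kx_k$ and $\kappa=\sum_kb_k$.

(ii) Here $\gamma(l)=\operatorname{Var}(\xi_0)\Gamma(l)\ge0$. If $\sum_kb_k=\infty$, then $\operatorname{Var}(S_N)/N\to\infty$, so the sequence is not ANA by Lemma 4.1. If $\sum_kb_k<\infty$, part (i) gives ANA and the upper bound.

For the lower bound, cut $\mathbb Z$ into blocks of length $n$ and select each independently with probability $1/3$. Let $S$ be the union of the selected blocks. Let $T$ be the union of the unselected blocks whose two neighbours are also unselected. Then $\operatorname{dist}(S,T)\ge n$, and $P(i\in S,\ j\in T)=8/81$ whenever $|i-j|\ge2n$.

Apply Lemma 4.1 to the indicators of $S\cap[1,N]$ and $T\cap[1,N]$, and take expectations. Since $\gamma\ge0$,

$$\frac8{81}\sum_{|l|\ge2n}(N-|l|)^+\gamma(l)\le M\rho^-(n)N.$$

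Divide by $N$ and let $N\to\infty$. □

**Proof of Corollary 2.8.** The transformed sequence also satisfies $\rho^\pm(n)\le C\tau(n)$. Therefore $u(n)+v(n)\le C\sum_{j\ge n}\tau(j)$. This tends to zero, because

$$\sum_{j\ge1}\tau(j)=\sum_l|l|\Gamma(l)\le2\|c\|_1\sum_k|k|c_k<\infty.\qquad\square$$

## Appendix A.

**Proof of Lemma 4.1.** We adapt the random splitting argument of Bradley [4]. Choose $n_0$ with $\rho^-(n_0)\le1/2$. Let $a\ge0$ be supported in one residue class modulo $n_0$, and put $D=\gamma(0)|a|^2$.

Write $a=a'+a''$ by assigning each entry to $a'$ or $a''$ with an independent fair coin. Then $Q(a',a'')\le\frac14(Q(a')+Q(a''))$. Moreover,

$$EQ(a',a'')=\frac{Q(a)-D}4,\qquad E[Q(a')+Q(a'')]=\frac{Q(a)+D}2.$$

Hence $Q(a)\le3D$.

A general $a$ is a sum of $2n_0$ disjointly supported pieces, each of one sign and contained in one residue class. So $Q(a)\le M|a|^2$ with $M=6n_0\gamma(0)$. The two assertions follow from the Cauchy–Schwarz inequality and the definition of $\rho^-(n)$. □

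**Proof of Lemma 4.2.** By truncation and discretization of the range, it suffices to approximate the indicator of an increasing Borel set $A$. Choose a compact set $A_0\subset A$ with $\mu(A\setminus A_0)$ small. The set $A_1=A_0+[0,\infty)^d$ is closed and increasing, and $A_0\subset A_1\subset A$.

The functions $(1-m\operatorname{dist}(x,A_1))^+$ are bounded, Lipschitz and nondecreasing. They converge pointwise to the indicator of $A_1$ as $m\to\infty$. Their mollifications are regular and nondecreasing, and approximate them uniformly. □

**Proof of Lemma 4.3.** The semigroup $P_t$ is symmetric with Dirichlet form $E|\nabla F|^2$. It has spectral gap at least $\lambda$, by tensorization of the Poincaré inequality ([2], Chapter 4). Part (i) follows by integrating

$$\frac d{dt}E[P_tF_1\,P_tF_2]=-2E[\nabla P_tF_1\cdot\nabla P_tF_2]$$

over $(0,\infty)$.

Since $V'$ is $C^1$ with bounded derivative, $Z(t)$ is pathwise differentiable in its starting point. Its Jacobian is diagonal with entries $J_k(t)$, which gives (ii).

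For (iii), start in dimension one. Let $\phi$ be smooth with compact support, and let $F$ be a primitive of $\phi$. The spectrum of the negative generator is contained in $\{0\}\cup[\lambda,\infty)$. By (ii) and the spectral theorem,

$$\|R_t\phi\|_2^2=E\big[((P_tF)')^2\big]\le e^{-2\lambda t}E\big[(F')^2\big]=e^{-2\lambda t}\|\phi\|_2^2.$$

The operator $R_t$ is bounded on $L^2$, so the bound extends by density. On $\mathbb R^\Lambda$, the operator $R_t^k$ is the tensor product of $R_t$ in coordinate $k$ with Markov contractions in the other coordinates. □

**Proof of Lemma 4.4.** We may assume that the vectors are centered and, by Lemma 4.2, that $\varphi_1,\varphi_2$ are regular. Write $U=A\xi$ and $W=B\xi$ with $\xi$ standard normal. Put $F_1(x)=\varphi_1(Ax)$ and $F_2(x)=\varphi_2(Bx)$.

For the standard normal law, $J_k(t)=e^{-t}$. So Lemma 4.3(ii) gives

$$\nabla P_tF_1(x)=A^{\top}a,\qquad\nabla P_tF_2(x)=B^{\top}b,$$

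where $a=e^{-t}E_x(\nabla\varphi_1)(AZ(t))\ge0$ and $b=e^{-t}E_x(\nabla\varphi_2)(BZ(t))\ge0$. For these fixed vectors, the hypothesis says that $A^\top a\cdot B^\top b\le r|A^\top a||B^\top b|$. Thus

$$\nabla P_tF_1\cdot\nabla P_tF_2\le r|\nabla P_tF_1||\nabla P_tF_2|$$

pointwise. Integrate, and apply the Cauchy–Schwarz inequality and Lemma 4.3(i). The version with absolute values is proved in the same way. □

**Proof of Lemma 4.5.** Choose $R\ge1$ with $\sum_{|k|>R}c_k\le\eta/6$. Put $q_k=(3/\eta)c_k$ for $|k|>R$ and $q_k=0$ otherwise, so that $\|q\|_1\le1/2$. The function $G_0=\sum_{m\ge0}q^{*m}$ is summable and satisfies $G_0(0)\ge1$ and $q*G_0\le G_0$.

Choose $\theta>0$ with $(e^{\theta R}-1)\|c\|_1\le\eta/2$, and let $G$ be the convolution of $G_0$ with $i\mapsto e^{-\theta|i|}$. Then $G$ is positive and summable, $G(0)\ge1$, and $q*G\le G$.

For $|k|\le R$ we have $|G(i-k)-G(i)|\le(e^{\theta R}-1)G(i)$, so these terms contribute at most $\eta G(i)/2$. The remaining terms contribute at most

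$$\sum_{|k|>R}c_k\big(G(i-k)+G(i)\big)\le\Big(\frac\eta3+\frac\eta6\Big)G(i)=\frac\eta2G(i).\qquad\square$$
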